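# Online Classification under Label Replay: One Round of Memory Turns $\sqrt T$ Regret into $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may receive, as training labels, the outputs of its own earlier versions. The replay model of online learning describes this situation, and its theory has been developed for noise-free labels and an adversary that remembers every earlier classifier. We determine what can be learned when the true labels are arbitrary and the last $m$ classifiers can be replayed. For every class of Littlestone dimension $d\ge1$ and every $m\ge 1$, the minimax regret over $T$ rounds is $\min\{T,(md)^{1/3}T^{2/3}\}$, up to one logarithmic factor. The rate without replay is $\sqrt{dT}$, so one round of memory changes the exponent. The regret is sublinear exactly when $md=o(T)$. If the true labels may also react to the learner, we show that sublinear regret is impossible and that the best competitive ratio is $2$. For noise-free labels, we show that the worst-case deterministic mistake bound is exactly $(m+1)d-m$.

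## 1. Introduction

Online classification with replay is a game of $T$ rounds between a learner and an adversary. It is played on a stream of examples $(x_t,y_t)\in\mathcal X\times\{0,1\}$. On round $t$, the learner publishes a hypothesis $g_t:\mathcal X\to\{0,1\}$, possibly at random. The adversary then displays $x_t$ together with a label $z_t$. This label is either the true one or the output of a recently published hypothesis:

$$z_t\in\{y_t\}\cup\{g_s(x_t):\ \max(1,t-m)\le s<t\}.$$

We call $m\in\{0,1,\dots,\infty\}$ the *window*. The adversary knows the stream and $g_1,\dots,g_t$. The learner observes only $(x_t,z_t)$.

Dmitriev et al. (2025) introduced this game to model systems that train on data they may have annotated themselves. Since the adversary can withhold true labels indefinitely, they charge the learner only when the true label is displayed, and we keep this convention. Call round $t$ *genuine* if $z_t=y_t$. The mistakes of the learner and of a fixed hypothesis $h$ are

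$$M=\big|\{t: z_t=y_t\ne g_t(x_t)\}\big|,\qquad M(h)=\big|\{t: z_t=y_t\ne h(x_t)\}\big| .$$

Dmitriev et al. study the case where $m=\infty$ and some member of a known class $\mathcal H$ labels every example correctly. Both assumptions are restrictive, because real labels are noisy and old models are retired. Noise also creates a new difficulty. With noise-free labels, one trustworthy counterexample refutes a hypothesis. With noise, the learner must weigh a hypothesis's errors against its successes, and any apparent success may be an echo of its own prediction.

We therefore drop both assumptions. Put $M^*=\min_{h\in\mathcal H}M(h)$ and define the *regret* as $\mathbb E[M-M^*]$. Let $R_T(\mathcal H,m)$ be the minimax regret when the stream is arbitrary but fixed before the game, while the decisions to replay are fully adaptive.

Recall that the *Littlestone dimension* $d=\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of instances in which the labels along every root-to-leaf path are realized by a member of $\mathcal H$. Without replay, $R_T(\mathcal H,0)=\Theta(\sqrt{dT})$ for $T\ge d$ (Ben-David et al., 2009; Alon et al., 2021).

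Our main result is that for every class with $1\le d\le\infty$, every $1\le m\le\infty$ and every $T\ge2$,

$$\frac{c\,T}{Q^{1/3}(\ln Q)^{2/3}}\ \le\ R_T(\mathcal H,m)\ \le\ \frac{C\,T(\ln Q)^{1/3}}{Q^{1/3}},\qquad Q=\max\Big\{2,\frac{T}{md}\Big\}, \tag{1}$$

where $c,C>0$ are universal constants. The exponent thus jumps from $1/2$ to $2/3$ at $m=1$, even for a class of two functions. With an unbounded window, no class of two or more functions admits sublinear regret.

We begin by showing that the stream must be fixed in advance for sublinear regret to be possible. We then prove the two sides of Eq. (1). Finally, we return to fully adaptive streams and find the optimal competitive ratio and the exact worst-case noise-free mistake bound.

### 1.1. Related Work

The closest work is Dmitriev et al. (2025). For noise-free labels and $m=\infty$, they characterize the optimal mistake bound by an *extended threshold dimension*, which can be arbitrarily large when the Littlestone dimension is constant. They also treat stochastic instances and proper learners. To our knowledge, neither the agnostic regret nor the dependence on a finite window was previously known, and the extension of their model to these cases is ours. Training on self-generated data has also been studied for generative models (Shumailov et al., 2024) and for distribution estimation (Kanabar & Gastpar, 2025).

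Our algorithm holds one hypothesis for a batch of rounds, so that the adversary's memory affects only the start of each batch. This is the mini-batching technique that Arora et al. (2012) used against memory-bounded adversaries in bandit problems. Their theorem does not apply directly. Our window limits which labels are available, but the decision to replay may depend on the entire history. Moreover, the competitor is scored on a set of rounds that depends on the learner's play.

Across batches we use EXP4 (Auer et al., 2002) with a form of implicit exploration (Kocák et al., 2014; Neu, 2015). Our experts are a batched version of those of Ben-David et al. (2009). The new step is a pathwise inequality, Eq. (5), which shows that hiding the learner's errors biases the loss estimates in a harmless direction.

Our lower bound uses the multi-scale random walk, and the accompanying information argument, that Dekel et al. (2014a) developed for bandits with switching costs. Dekel et al. (2014b) showed that certain composite losses can simulate such costs. Online classification has neither bandit feedback nor switching costs, and our construction produces both from replay.

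## 2. Regret under Replay

Write $a_t=g_t(x_t)$ for the learner's prediction and $\delta_t=\mathbf 1\{z_t\ne a_t\}$ for the disagreement that it observes.

We start with a negative result. Call the stream *reactive* if $(x_t,y_t)$ may depend on the play before round $t$, but not on $g_t$. Without replay, Littlestone classes admit sublinear regret on reactive streams. Replay makes this impossible.

**Theorem 1.** *Let $|\mathcal H|\ge2$, $m\ge1$ and $0\le\beta<2$, and put $\alpha=(2-\beta)/4$. For every learner there are a reactive stream and a replay strategy with*
$$\mathbb E[M-\beta M^*]\ge\alpha^2(T-1)-1 .$$

*Proof.* Use a single instance on which two members of $\mathcal H$ disagree. For $t\ge2$, let $s_t$ be the probability that $a_t\ne a_{t-1}$, given the play so far.

- If $s_t\le1-\alpha$, set $y_t=1-a_{t-1}$. Display it when $a_t=a_{t-1}$, and replay $a_{t-1}$ otherwise.
- If $s_t>1-\alpha$, set $z_t=y_t=a_{t-1}$.

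In both cases, the conditional probability of a mistake is at least $\alpha$. It is also at least $1-\alpha$ times the conditional probability that the round is genuine.

Let $M'$ and $G'$ count the mistakes and the genuine rounds among rounds $2,\dots,T$. Exactly one of the two hypotheses errs on each genuine round, so $M^*\le(G'+1)/2$. Therefore

$$\mathbb E[M-\beta M^*]\ \ge\ \Big(1-\frac{\beta}{2(1-\alpha)}\Big)\mathbb E M'-1\ \ge\ \alpha^2(T-1)-1 .\qquad\square$$

Until Section 5, the stream is fixed in advance. Let $r_t(h)$ be the contribution of round $t$ to $M-M(h)$. Both sides of Eq. (1) rely on the identity

$$r_t(h)=\mathbf 1\{h(x_t)\ne a_t\}\,\big(\delta_t-\mathbf 1\{h(x_t)\ne y_t\}\big). \tag{2}$$

To verify it, note that both sides vanish if $h(x_t)=a_t$. Otherwise, both sides equal $1$ if $z_t=y_t=h(x_t)$, equal $-1$ if $z_t=y_t=a_t$, and equal $0$ if $z_t\neq y_t$.

Our positive result is a reduction to a covering problem. Divide the rounds into $B=\lceil T/\tau\rceil$ consecutive batches of length $\tau$, the last of which may be shorter. An *expert* $e$ is a rule that selects a hypothesis for each batch, using only the instances of earlier batches. Write $e_t$ for its prediction on $x_t$. Since the stream is fixed, $e_t$ is deterministic, and Eq. (2) holds with $e_t$ in place of $h(x_t)$.

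A finite set of experts with a positive prior $\pi$ is a *$(\Lambda,D)$-cover* of $\mathcal H$ on the stream if, for each $h\in\mathcal H$, there is a set $A_h$ of experts such that

- $\pi(A_h)\ge e^{-\Lambda}$, and
- each expert in $A_h$ disagrees with $h$ on at most $D$ rounds.

The algorithm has a parameter $\gamma\in(0,1]$. At the start of batch $j$, it draws an expert from

$$w_j(e)\propto\pi(e)\exp\Big(-\gamma\sum_{i<j}\ell_i(e)\Big)$$

and publishes that expert's hypothesis throughout the batch. For each round $t$ of the batch it computes

$$I_t(e)=\mathbf 1\{e_t=a_t\},\qquad p_t=\sum_e w_j(e)I_t(e),\qquad q_t=\gamma+(1-\gamma)p_t .$$

At the end of the batch it sets

$$\ell_j(e)=\frac1\tau\sum_{t\in\text{batch }j}\frac{\delta_tI_t(e)}{q_t}.$$

In particular, a displayed label that agrees with the learner is never held against any expert.

**Theorem 2.** *Given a $(\Lambda,D)$-cover with $\Lambda>0$, run the algorithm with $\gamma=\min\{1,\sqrt{\tau\Lambda/T}\}$. For every window $m$ and every replay strategy,*
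$$\mathbb E[M-M^*]\le4\sqrt{\tau\Lambda T}+\frac{mT}{\tau}+D .$$

*Proof.* Assume $\tau\Lambda\le T$, since otherwise the bound exceeds $T$. For a set $A$ of experts, let $\mathrm{avg}_A$ denote the average under $\pi$ conditioned on $A$. For any nonnegative losses, exponential weights satisfies

$$\sum_j\langle w_j,\ell_j\rangle-\mathrm{avg}_A\sum_j\ell_j(e)\ \le\ \frac{\ln(1/\pi(A))}{\gamma}+\frac\gamma2\sum_j\langle w_j,\ell_j^2\rangle . \tag{3}$$

This follows by bounding $\ln\sum_e\pi(e)\exp(-\gamma\sum_j\ell_j(e))$ from above using $e^{-u}\le1-u+u^2/2$, and from below using Jensen's inequality on $A$.

Let $\mathbb E_j$ denote expectation given the play before batch $j$. For $t$ in that batch, $a_t$ equals a given label with probability equal to the weight of the experts that predict it. There are two labels, so

$$\mathbb E_j[1/p_t]\le2. \tag{4}$$

Note also that $\max\{p_t,\gamma\}\le q_t\le1$.

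*A pathwise inequality.* Let $\mathcal U$ consist of the first $m$ rounds of every batch except the first, so $|\mathcal U|\le mT/\tau$. If $t\notin\mathcal U$, every hypothesis in the window equals $g_t$. A displayed disagreement must then be the true label, that is, $\delta_t\le\mathbf 1\{a_t\ne y_t\}$. Define

$$\xi_t(e)=\mathbf 1\{e_t\ne y_t\}\Big(\frac{I_t(e)}{q_t}-1\Big),$$

which does not involve $z_t$. We claim that

$$r_t(e)\ \le\ \delta_t-\frac{\delta_tI_t(e)}{q_t}+\xi_t(e)+\mathbf 1\{t\in\mathcal U\}\Big(\frac1{p_t}-1\Big). \tag{5}$$

If $I_t(e)=0$, the first three terms on the right sum to $r_t(e)$ by Eq. (2). If $I_t(e)=1$, then $r_t(e)=0$ and those three terms sum to

$$\big(\mathbf 1\{a_t\ne y_t\}-\delta_t\big)\big(1/q_t-1\big).$$

This is nonnegative for $t\notin\mathcal U$ and is always at least $-(1/p_t-1)$. The claim follows.

*The estimated regret.* We have

$$\tau\langle w_j,\ell_j\rangle=\sum_{t\in\text{batch }j}\frac{\delta_tp_t}{q_t},\qquad 1-\frac{p_t}{q_t}=\frac{\gamma(1-p_t)}{q_t}\le\gamma\Big(\frac1{p_t}-1\Big).$$

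By Cauchy–Schwarz, $\tau\langle w_j,\ell_j^2\rangle\le\sum_{t\in\text{batch }j}p_t/q_t^2\le\sum_{t\in\text{batch }j}1/p_t$. Hence Eq. (3) gives, for every $h$,

$$\mathrm{avg}_{A_h}\sum_t\Big(\delta_t-\frac{\delta_tI_t(e)}{q_t}\Big)\ \le\ \frac{\tau\Lambda}\gamma+\gamma\sum_t\Big(\frac1{p_t}-1\Big)+\frac\gamma2\sum_t\frac1{p_t}. \tag{6}$$

By Eq. (4), the right side has expectation at most $\tau\Lambda/\gamma+2\gamma T$.

*The sampling error.* Fix an expert $e$ and a round $t$ of batch $j$ with $e_t\ne y_t$. Let $p$ be the conditional probability that $a_t=e_t$, and let $q=\gamma+(1-\gamma)p$. Then $\xi_t(e)$ equals $1/q-1$ with probability $p$ and $-1$ otherwise. Since $p\le q$,

$$\mathbb E_j\,\xi_t(e)=-\frac{\gamma(1-p)}q,\qquad \mathbb E_j\,\xi_t(e)^2=\frac{p(1-q)^2}{q^2}+1-p\le\frac{1-p}{q}.$$

We have $\gamma\xi_t(e)\le1$, and $e^u\le1+u+u^2$ for $u\le1$. Therefore $\mathbb E_j\exp(\gamma\xi_t(e))\le1$. This also holds when $e_t=y_t$, since then $\xi_t(e)=0$.

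By convexity, padding a short batch with zeros if necessary,

$$\mathbb E_j\exp\Big(\frac\gamma\tau\sum_{t\in\text{batch }j}\xi_t(e)\Big)\le1 .$$

Thus $\Phi=\sum_e\pi(e)\exp\big(\frac\gamma\tau\sum_t\xi_t(e)\big)$ satisfies $\mathbb E\Phi\le1$, and so $\mathbb E\ln\Phi\le0$. Jensen's inequality gives, for every $h$,

$$\mathrm{avg}_{A_h}\sum_t\xi_t(e)\le\frac\tau\gamma(\Lambda+\ln\Phi). \tag{7}$$

*Conclusion.* By the definition of a cover, $M-M(h)\le D+\mathrm{avg}_{A_h}\sum_tr_t(e)$. The upper bound obtained from Eqs. (5)–(7) does not depend on $h$, so it also bounds $M-M^*$. Its expectation is at most $D+2\tau\Lambda/\gamma+2\gamma T+|\mathcal U|$. Substituting $\gamma$ completes the proof. $\square$

## 3. Applying the Reduction

A finite class with the uniform prior is an $(\ln|\mathcal H|,0)$-cover of itself. Taking $\tau=\lceil(m^2T/\ln|\mathcal H|)^{1/3}\rceil$ gives the following.

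**Corollary 1** (Finite classes). *For $|\mathcal H|\ge2$ and $1\le m<\infty$, a learner that publishes only members of $\mathcal H$ has regret at most $7(m\ln|\mathcal H|)^{1/3}T^{2/3}$.*

For infinite classes we use the Standard Optimal Algorithm of Littlestone (1988). For $V\subseteq\mathcal H$, let $\mathrm{SOA}_V(x)$ be a label $a$ that maximizes $\mathrm{Ldim}\{h\in V:h(x)=a\}$, where $\mathrm{Ldim}(\emptyset)=-1$. If $V$ is nonempty and has finite dimension, then for every $x$,

$$\mathrm{Ldim}\{h\in V:h(x)\ne\mathrm{SOA}_V(x)\}<\mathrm{Ldim}(V). \tag{8}$$

**Lemma 1.** *Let $\mathrm{Ldim}(\mathcal H)=d<\infty$ and $0<\theta\le1/2$, and fix a finite sequence of batch lengths, each at most $\tau$. There are finitely many experts and a prior $\pi$ with the following property. For every $B$, all instances in the first $B$ batches and every $h\in\mathcal H$, there is a set $A_h$ of experts with*
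$$\ln(1/\pi(A_h))\le2\theta B+2d\ln(1/\theta),$$
*each of which disagrees with $h$ at most $\tau(d+\theta B)$ times in those batches.*

*Proof.* An expert is a sequence $(u_j)$ in which $u_j$ is either $0$ or a position in batch $j$. Under $\pi$ the coordinates are independent: $u_j=0$ with probability $1-\theta$, and otherwise $u_j$ is a uniform position.

The expert starts with $V=\mathcal H$ and uses $\mathrm{SOA}_V$ on each batch. If $u_j\ne0$, then after batch $j$ it takes the instance $x$ at position $u_j$ and replaces $V$ by $\{h'\in V:h'(x)\ne\mathrm{SOA}_V(x)\}$.

Call a batch *bad* for an expert if the expert disagrees with $h$ on more than a $\theta$ fraction of it. Let $A_h$ contain the experts that obey the following rule for all $j\le B$: on a bad batch $u_j$ is the position of a disagreement with $h$, and on any other batch $u_j=0$.

An expert that obeys the rule keeps $h$ in $V$. By Eq. (8) it has at most $d$ bad batches, which gives the bound on disagreements.

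Whether batch $j$ is bad depends only on $u_1,\dots,u_{j-1}$. Given these, the rule is obeyed at step $j$ with probability at least $\theta^2$ if the batch is bad, and with probability $1-\theta$ otherwise. Backward induction on $j$ gives $\pi(A_h)\ge\theta^{2d}(1-\theta)^B\ge\theta^{2d}e^{-2\theta B}$. $\square$

We can now prove the upper bound in Eq. (1).

**Corollary 2** (Littlestone classes). *Let $d,m\ge1$ and $\lambda=2\ln(2eQ)$. Then $R_T(\mathcal H,m)\le8T(\lambda/Q)^{1/3}$.*

*Proof.* Put $s=(Q/\lambda)^{1/3}$. The claim is trivial if $s\le8$, so assume $s>8$. Then $Q=T/(md)$.

Take $\tau=m\lceil s\rceil\le2ms$, so that $2d\le B\le2dQ$. Lemma 1 with $\theta=d/B$ gives a cover with $\Lambda=d\lambda$ and $D=2d\tau$. Here $D\le\tau\Lambda\le2T/s^2$. Theorem 2 bounds the regret by

$$4\sqrt2\,T/s+T/s+2T/s^2\le8T/s.\qquad\square$$

Replay never alters the instances. When they are random, finite VC dimension therefore suffices.

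**Corollary 3** (Random instances). *Let $\mathcal H$ have VC dimension $1\le v\le T$, and let $m\ge1$. Suppose that the instances are i.i.d. from an unknown distribution, and that the labels are arbitrary and fixed before the game. Then regret $O\big((mv\ln(eT/v))^{1/3}T^{2/3}\big)$ is attainable.*

*Proof.* Put $\Lambda=v\ln(eT/v)$ and assume $m\Lambda\le T$, since otherwise the claim is trivial. Take $n=\lceil\sqrt{\Lambda T}\rceil$ and $\tau=\lceil(m^2T/\Lambda)^{1/3}\rceil$.

Use $\lfloor e^\Lambda\rfloor$ equally weighted experts. They predict $0$ until the first batch that starts after round $n$. From then on they use fixed members of $\mathcal H$ that represent all of its labelings of $x_1,\dots,x_n$. Sauer's lemma shows that there are enough experts.

This is a cover with $D=n+\tau+\Delta$, where $\Delta$ is the largest Hamming distance on the stream between two members of $\mathcal H$ that agree on $x_1,\dots,x_n$. Conditioning on the multiset of instances and taking a union bound over pairs of labelings gives $\Pr(\Delta\ge k)\le e^{2\Lambda-kn/T}$. Hence $\mathbb E\Delta\le(2\Lambda+1)T/n\le3\sqrt{\Lambda T}$. The algorithm does not use $D$, so we may apply Theorem 2 conditionally on the stream. $\square$

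## 4. The Lower Bound

The adversary uses replay in two ways. While the learner holds the worse label, the adversary hides most of its errors, so that the two labels appear almost equally good. After the learner changes its prediction, the adversary uses the old hypothesis to contradict it for $m$ rounds. The first device forces the learner to change its prediction often, and the second makes each change expensive.

We first consider a *segment* of rounds $0,1,\dots,mJ$ that all use one instance $x$. For a bit $\chi$, write $r_t(\chi)$ for the regret on round $t$ against a hypothesis with $h(x)=\chi$.

**Lemma 2.** *Let $m,J\ge1$ be integers and let $k=\lfloor\log_2J\rfloor+1$. There is a distribution over a bit $\chi$, the true labels of the segment and a replay strategy with window $m$, under which every learner has*
$$\mathbb E\sum_{t=0}^{mJ}r_t(\chi)\ \ge\ \frac{m}{1024}\Big(\frac Jk\Big)^{2/3}.$$
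*The strategy replays only hypotheses published within the segment.*

*Proof.* By conditioning on its random bits, we may assume that the learner is deterministic. Put $\kappa=(J/k)^{2/3}\ge1$ and $\varepsilon=\kappa/(4J)\le1/4$. Then $\varepsilon^2k^2=1/(16\kappa)$.

*The true labels.* Divide rounds $1,\dots,mJ$ into $J$ blocks of length $m$. Let $\rho(j)$ be $j$ minus the largest power of two that divides it. Following Dekel et al. (2014a), define

$$W_0=0,\qquad W_j=W_{\rho(j)}+\zeta_j,$$

where the $\zeta_j$ are independent $N(0,1/k)$ variables. Each $W_j$ is a sum of at most $k$ of them, so it has variance at most $1$. Let $\varphi(u)$ be $\frac14+\frac u{16}$, clipped to $[0,\frac12]$.

Independently, draw fair bits $\chi$ and $y_0$ and uniform variables $U_t\in[0,1]$. For $t$ in block $j$, set $y_t=1-\chi$ if $U_t\le\varphi(W_j)$, and $y_t=\chi$ otherwise.

*The displayed labels.* Display $z_0=y_0$. This round has expected regret zero. Call a round $t\ge1$ *contested* if $a_s\ne a_t$ for some $\max(0,t-m)\le s<t$, and *quiet* otherwise. For $t$ in block $j$, the adversary acts as follows.

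- On a contested round it displays $1-a_t$, which is available by replay.
- On a quiet round with $a_t=\chi$ it displays $y_t$.
- On a quiet round with $a_t\ne\chi$ it displays $\chi$ if $U_t>1-\varphi(W_j+\varepsilon)$. This is the true label, because $\varphi\le1/2$. Otherwise it replays $a_{t-1}=a_t$.

All quiet rounds of a block have the same prediction, since they are fewer than $m$ rounds apart. Call this prediction $b_j$. Put $b_0=a_0$, and put $b_j=b_{j-1}$ if block $j$ has no quiet round. Define

$$Z_j=W_j+\varepsilon\,\mathbf 1\{b_j\ne\chi\}.$$

On each quiet round of block $j$, the disagreement $\delta_t$ is a fresh Bernoulli variable with mean $\varphi(Z_j)$.

The *transcript* consists of $z_0$ followed, for each $j$, by $Z_j$ and the labels displayed in block $j$. It determines all of the learner's predictions. Let $P_i$ and $\mathbb E^i$ denote its law and expectation given $\chi=i$.

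*The regret.* Put $c_t=1/2$ on contested rounds, and $c_t=\varphi(Z_j)-\varphi(Z_j-\varepsilon)\ge0$ on quiet rounds of block $j$. The quantities

$$G_i=\sum_{t\ge1}c_t\mathbf 1\{a_t\ne i\},\qquad i\in\{0,1\},$$

are functions of the transcript. Suppose that $a_t\ne\chi$, and average Eq. (2) over $U_t$. The result is $c_t$ on a quiet round, and $1-\varphi(W_j)\ge c_t$ on a contested round. The expected regret is therefore at least

$$R=\tfrac12\big(\mathbb E^0G_0+\mathbb E^1G_1\big).$$

*Changes are expensive.* Let $S$ count the indices $j\ge1$ with $b_j\ne b_{j-1}$. For such an index, consider the maximal run of equal predictions that contains a quiet round of block $j$. This run starts after round $0$, because some earlier round had prediction $b_{j-1}$. It therefore starts with $m$ contested rounds.

Different changes give different runs, and the changes alternate in direction. Hence $G_0\ge m(S-1)/4$. If $R>m\kappa/16$ we are done, so we may assume $\mathbb E^0G_0\le m\kappa/8$. This gives

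$$\mathbb E^0S\le1+\kappa/2. \tag{9}$$

*Few changes reveal little.* The value $b_j$ is determined by the transcript before block $j$. Indeed, until the first quiet round of the block, each displayed label is simply the opposite of the prediction. Given that earlier transcript and $Z_j$, the labels displayed in block $j$ have the same law under $P_0$ and $P_1$. So only the variables $Z_j$ contribute to the chain rule for relative entropy.

Given the earlier transcript and $\chi$, the variable $Z_j$ is Gaussian with variance $1/k$. There are $k$ indices with $\rho(j)=0$, and for each of them the means under $P_0$ and $P_1$ differ by $\varepsilon$. For any other index the mean is

$$Z_{\rho(j)}+\varepsilon\big(\mathbf 1\{b_j\ne\chi\}-\mathbf 1\{b_{\rho(j)}\ne\chi\}\big).$$

The two means coincide if $b_j=b_{\rho(j)}$. Otherwise they differ by $2\varepsilon$, and the interval $(\rho(j),j]$ contains a change.

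These intervals have at most $k$ distinct lengths, and intervals of equal length are disjoint. Each change therefore lies in at most $k$ of them. Using Eq. (9),

$$\mathrm{KL}(P_0\|P_1)\le\frac k2\big(k\varepsilon^2+4k\varepsilon^2\,\mathbb E^0S\big)\le\frac{5+2\kappa}{32\kappa}\le\frac7{32}.$$

By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is less than $1/3$.

*Conclusion.* Since $\Pr(|W_j|>3)<0.01$, with probability at least $0.98$ at least half of the blocks have $|W_j|\le3$. In those blocks $c_t\ge\varepsilon/16$, because $\varphi$ is linear on $[-4,4]$. On this event,

$$G_0+G_1=\sum_tc_t\ge\frac{\varepsilon mJ}{32}=\frac{m\kappa}{128}.$$

It follows that

$$P_0\Big(G_0\ge\frac{m\kappa}{256}\Big)+P_1\Big(G_1\ge\frac{m\kappa}{256}\Big)\ge0.98-\frac13>\frac12,$$

and so $R\ge m\kappa/1024$. $\square$

Repeating this construction along a Littlestone tree gives the lower bound in Eq. (1).

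**Theorem 3.** *For every class with $d\ge1$, every $m\ge1$ and every $T\ge2$,*
$$R_T(\mathcal H,m)\ge\frac{T}{8192\,Q^{1/3}(1+\log_2Q)^{2/3}} .$$

*Proof.* Put

$$d'=\min\{d,\lfloor T/2\rfloor\},\quad n=\lfloor T/d'\rfloor,\quad m'=\min\{m,n-1\},\quad J=\lfloor(n-1)/m'\rfloor .$$

Then $m'J\ge(n-1)/2\ge n/4\ge T/(8d')$. We also have $J\le Q$: if $d'=d$ and $m'=m$ then $J\le T/(md)$, and otherwise $J\le2$.

Take a Littlestone tree of depth $d'$. Play $d'$ independent copies of the segment in Lemma 2, with parameters $m'$ and $J$ and with bits $\chi_1,\dots,\chi_{d'}$. Segment $i$ uses the instance reached by the path $\chi_1,\dots,\chi_{i-1}$. On any leftover rounds, use independent fair labels and display them truthfully.

Some $h\in\mathcal H$ realizes the entire path. The leftover rounds have expected regret zero against $h$. Applying Lemma 2 to each segment, conditionally on the earlier ones, gives

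$$\mathbb E[M-M(h)]\ \ge\ \frac{d'm'J}{1024\,(Jk^2)^{1/3}}\ \ge\ \frac{T}{8192\,Q^{1/3}(1+\log_2Q)^{2/3}} .$$

All of the adversary's randomness is drawn before the game, independently of the learner. Some realization of it attains this average, and that realization fixes the stream. $\square$

## 5. Extensions

We now let the adversary choose $x_t$ and $y_t$ after seeing $g_t$. Learners in this section are deterministic, the window is finite, and the bounds hold for every horizon.

### 5.1. Adaptive Streams with Noise

Theorem 1 rules out every competitive ratio below $2$. Every ratio above $2$ is attainable.

**Theorem 4.** *Let $1\le d,m<\infty$ and $0<\alpha\le1$. There is a learner that always satisfies*
$$M\le(2+\alpha)M^*+O\big(md\,\alpha^{-2}\ln(2/\alpha)\big).$$

*Proof.* Put $\gamma=\alpha/32$, $\theta=\gamma^2$ and $\tau=\lceil m/\gamma\rceil$. Run exponential weights with rate $\gamma$ on the experts of Lemma 1, in phases.

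In phase $j$, publish the experts' $w_j$-weighted majority vote. Ignore the first $m$ rounds, and then wait for $\tau$ displayed disagreements. These $\tau$ examples are genuine, and their instances form batch $j$. Let $\ell_j(e)$ be the fraction of them that $e$ misclassifies. The majority vote errs on all of them, so $\langle w_j,\ell_j\rangle\ge1/2$.

After $B$ complete phases, Eq. (3) and Lemma 1 give

$$\frac B2\le\frac{M^*}\tau+d+\theta B+\frac{2\theta B+2d\ln(1/\theta)}\gamma+\frac{\gamma B}2 .$$

Hence

$$\Big(\frac12-3\gamma\Big)B\le \frac{M^*}{\tau}+d+\frac{4d\ln(1/\gamma)}{\gamma}.$$

Each phase has at most $\tau+m$ mistakes, so $M\le(B+1)(1+\gamma)\tau$. The claim follows because $2(1+\gamma)/(1-6\gamma)\le2+\alpha$. $\square$

### 5.2. Noise-Free Labels

Suppose now that $y_t=f(x_t)$ for an unknown target $f\in\mathcal H$. Let $\mathrm{Opt}_m(\mathcal H)$ be the optimal worst-case number of mistakes. With an unbounded window, this quantity cannot be bounded in terms of the Littlestone dimension (Dmitriev et al., 2025). With a finite window, we find the best such bound exactly.

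**Theorem 5.** *For all integers $d,m\ge1$, the maximum of $\mathrm{Opt}_m(\mathcal H)$ over classes of Littlestone dimension $d$ is $(m+1)d-m$.*

*Proof.* For the upper bound, start with $V=\mathcal H$ and publish $\mathrm{SOA}_V$. Restrict $V$ to agree with $(x_t,z_t)$ only when $z_t$ contradicts $g_t$ and every hypothesis in the window. Such a label is true, and by Eq. (8) each update lowers $\mathrm{Ldim}(V)$.

The first mistake triggers an update. After each update, the next one comes within $m+1$ mistakes. After at most $d$ updates we have $V=\{f\}$. The total is at most $1+(d-1)(m+1)$.

*The hard class.* Let $\mathcal X$ be the set of sequences of natural numbers of length at most $d$. For $w\in\mathbb N^d$, let $h_w(u)$ be the parity of the length of the longest common prefix of $u$ and $w$. Write $\mathrm{cone}(v)$ for the set of sequences that extend $v$, including $v$ itself.

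Without replay, a learner that knows a prefix $v$ of $w$ knows all labels outside $\mathrm{cone}(v)$. It can predict $|v|\bmod2$ inside the cone, and each mistake reveals the next entry of $w$. So the class has dimension at most $d$. The upper bound above and the lower bound below together show that the dimension is exactly $d$.

Since the learner is deterministic, the adversary may choose the target at the end, provided that the whole play is legal for that target. It stops once it has secured $(m+1)d-m$ mistakes.

*Stages and trials.* The adversary proceeds in stages $j=0,\dots,d-1$. In stage $j$ it has committed to a prefix $v$ of length $j$. Put $p=j\bmod2$. A child $c$ of $v$ is *fresh* if no point of $\mathrm{cone}(c)$ has been displayed. All targets that extend fresh children give the same labels to the points displayed so far.

A *trial* of a fresh child $c$ is a sequence of rounds of the following two types.

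- **Type A:** $g_t$ equals $p$ throughout $\mathrm{cone}(c)$. The adversary displays a point of that cone with label $1-p$.
- **Type B:** $g_t(u)=1-p$ for some $u\in\mathrm{cone}(c)$. The adversary displays $(u,p)$.

The adversary ends the trial in one of two ways.

- It *accepts* $c$, which becomes the new prefix and ends the stage. The trial's points then have true label $1-p$. The A-rounds are mistakes, and the B-rounds must be legal replays.
- It *rejects* $c$. The trial's points then have true label $p$. The B-rounds are mistakes, and the A-rounds must be legal replays.

A *short* trial has one round, and is accepted if that round has type A and rejected otherwise. It secures one mistake and uses no replay. Stage $0$ consists of short trials, so it secures at least one mistake.

Every acceptance will occur on an A-round. Thus, if a stage $j\ge1$ starts on round $t_0+1$, then $g_{t_0}$ equals $1-p$ throughout $\mathrm{cone}(v)$. We show that such a stage secures $m+1$ mistakes.

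*Playing a stage.* Immediately reject each trial that opens with a B-round. If this happens $m$ times, finish the stage with short trials, for a total of at least $m+1$ mistakes.

Otherwise, after $i<m$ rejections, a trial of some child $c$ opens with an A-round. On its A-rounds, display the point used in the trial's latest B-round, or $c$ if there has been none. Continue until one of the following happens.

- The trial reaches $m+1-i$ A-rounds. Accept it. It has fewer than $m$ B-rounds, so each of them is at most $m$ rounds after an A-round, whose hypothesis supplies the label $p$. The stage has $m+1$ mistakes.
- The trial reaches $m$ B-rounds. Reject it, and finish the stage with short trials. The trial has at most $m-i$ A-rounds. Those before its first B-round occur by round $t_0+m$, so $g_{t_0}$ supplies their label. Each later one is at most $m$ rounds after the latest B-round, whose hypothesis supplies the label $1-p$ at the displayed point. The stage has at least $m+1$ mistakes.

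Summing over the stages gives $1+(d-1)(m+1)$ mistakes. $\square$

### 5.3. Thresholds

Unlike the regret, the noise-free mistake bound of an individual class is not determined by $d$ and $m$. For example, the class of all functions on $d$ points has mistake bound $d$ for every window. Thresholds show an intermediate behavior, moving from order $\log N$ to order $N$ as the window grows.

**Theorem 6.** *Let $\mathcal H$ consist of the $N$ thresholds $h_i(x)=\mathbf 1\{x\ge i\}$ on $\{1,\dots,N\}$, and let $1\le m\le N/2$. Then*
$$\tfrac m2\lfloor\log_{2m}N\rfloor\ \le\ \mathrm{Opt}_m(\mathcal H)\ \le\ 4m\lceil\log_{2m}N\rceil .$$

*Proof.* Both strategies maintain an interval of candidate thresholds. A phase splits it into $2m$ consecutive parts of nearly equal size, discarding empty ones, and ends by retaining one part.

The learner publishes $h_i$, where $i$ is the left endpoint of the rightmost remaining part. It ignores the first $m$ rounds of the phase, and then responds to two kinds of disagreement.

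- A displayed $1$ at a point $x<i$ is true, since every threshold in the window is at least $i$. The learner discards the current part. This happens at most $2m-1$ times.
- A displayed $0$ at a point $x\ge i$ is true if $h_i$ has already been held for $m$ rounds. In that case the learner retains the current part and ends the phase.

Mistakes of the second kind require the target to lie in the current part. That part is then never discarded, so there are at most $m+1$ such mistakes. Including the ignored rounds, each phase costs at most $4m$.

The adversary plays phases of $m$ rounds while at least $2m$ candidates remain. Among the right endpoints of the first $2m-1$ parts, the first hypothesis of the phase gives $m$ points the same label. Suppose this label is $0$; the other case is symmetric.

The adversary displays these points in decreasing order with true label $1$, as long as the learner predicts $0$ on the next point. If the learner predicts $1$ on it, the adversary stays at that point for the rest of the phase and always contradicts the prediction. Each of these labels is available by replay, so the adversary may declare the more frequent one to be true. The phase has at least $m/2$ mistakes, and one whole part remains consistent. $\square$

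## 6. Discussion

We determined the agnostic regret of online classification under replay, for every class and every window, up to a factor of order $\ln Q$. The learner can trust a disagreement only after it has held its prediction for a while, and it can never trust an agreement. As a result, a full-information problem acquires the rate of a bandit problem with switching costs.

Besides the logarithmic gap, three questions remain. First, our algorithm uses $m$ only to set the batch length, and Theorem 2 holds for all windows at once, but the $m^{1/3}$ dependence requires this tuning. We have not determined the best guarantee when $m$ is unknown. Second, our lower bound uses label noise that drifts over time, so it does not settle the case of i.i.d. labeled examples. Third, Theorem 5 is exact in the worst case over classes, and we do not have a combinatorial characterization of $\mathrm{Opt}_m(\mathcal H)$ for each individual class.

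## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014a.

Dekel, O., Ding, J., Koren, T., and Peres, Y. Online learning with composite loss functions. *COLT*, 2014b.

Dmitriev, D., Franck, H. E., Heinzler, C., and Sanyal, A. Learning in an echo chamber: online learning with replay adversary. arXiv preprint, 2025.

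Kanabar, M. and Gastpar, M. Model non-collapse: minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273, 2025.

Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.

Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

Neu, G. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.

Shumailov, I., Shumaylov, Z., Zhao, Y., Papernot, N., Anderson, R., and Gal, Y. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.
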